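# Cubic quotient formulation of standard quadratic optimization problems in O(n^{3/2}) variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard quadratic optimization problem (StQP) in $n$ variables can be solved by minimizing a Rayleigh quotient of degree four. We lower the degree to three, which is the least possible, using $O(n^{3/2})$ real variables and preserving global minimizers, local minimizers and second-order points. Nesterov's cubic formulation needs order $n^2$ variables on dense instances. The saving comes from a sum-of-squares identity built over a finite field of characteristic two. We also prove that the exponent $3/2$ is optimal among Hermitian formulations. In these, the original variables are complex with free phases, and the cubic form is linear in the auxiliary variables. If the StQP has a unique global minimizer and it lies in the relative interior of the simplex, every such formulation needs at least $n^{3/2}-\frac52 n$ auxiliary variables. Our construction attains this bound asymptotically when $n$ is a power of four.

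**Key Words:** standard quadratic optimization, Rayleigh quotient, cubic forms, sums of squares, maximum clique.

## 1 Introduction and preliminaries

### 1.1 Quotient formulations and related problems

Let $A$ be a real symmetric matrix of order $n\ge2$ and let $\mathbf e$ be the vector of all ones. We study the StQP

$$\min\{\varphi(\mathbf y)=\tfrac12\mathbf y^\top A\mathbf y:\ \mathbf y\in\Delta\},\qquad \Delta=\{\mathbf y\in\mathbb R^n_+:\mathbf e^\top\mathbf y=1\}.\tag{1}$$

For a real or complex vector $\mathbf x$ we write $|\mathbf x|^2$ for the vector with entries $|x_i|^2$. For $\mathbf x\ne\mathbf o$ we put $T(\mathbf x)=|\mathbf x|^2/\|\mathbf x\|^2\in\Delta$, where the norm is Euclidean.

Building on [2], Bomze, Grippo and Palagi [1] replace (1) by the unconstrained problem

$$\min\{f(\mathbf x)=\varphi(T(\mathbf x)):\ \mathbf x\in\mathbb R^n\setminus\{\mathbf o\}\}.\tag{2}$$

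Here $f$ is a form of degree four divided by $\|\mathbf x\|^4$. We ask how far this degree can be lowered, and at what cost in variables.

A quotient of degree one or two has only global minimizers, while (1) may have other local minimizers, as $A=-\mathrm{Diag}\{1,2\}$ shows. So the degree must be at least three.

The closest earlier result is due to Nesterov [11, Theorem 4]; see also [9]. For a graph with edge set $E$ and clique number $\omega$, he derives from the Motzkin–Straus theorem [10] that

$$\max\Big\{\sum_{\{i,j\}\in E}z_{ij}x_ix_j:\ \|\mathbf x\|^2+\|\mathbf z\|^2=1\Big\}=\sqrt{\tfrac2{27}\big(1-\tfrac1\omega\big)}.\tag{3}$$

His idea is to write a quartic form as a sum of squares and to attach a new variable to each square. This is a standard route to hardness results for cubic forms and tensors [4, 8], and we use it too. Formula (3) has one square for each edge, hence order $n^2$ variables for dense graphs.

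Some squares can be saved by composition formulas, which write $\|\mathbf x\|^2\|\mathbf x'\|^2$ as a sum of squares of bilinear forms [13]. The classical real formulas have $O(n^2/\log n)$ terms. Hrubeš [5] obtains $O(n^{1.62})$ terms, but with complex coefficients, which cannot be used in a real sum of squares.

We prove the following.

- Every StQP has a real cubic quotient formulation in fewer than $8n^{3/2}+2n$ variables, with the same correspondence of minimizers and second-order points as (2) (Theorem 7).
- The construction extends to complex $\mathbf x$. Within the resulting class of Hermitian formulations, the worst-case size is $\Theta(n^{3/2})$, and we determine the leading constant along powers of four (Theorem 12).

The lower bound concerns the Hermitian class only. We do not prove that $3/2$ is the best exponent for real formulations.

Section 1.2 recalls what we need from [1]. Section 2 contains the construction and Section 3 the lower bound. Section 4 treats evaluation cost and the maximum clique problem.

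### 1.2 Optimality conditions

A *second-order point* of a smooth function is a stationary point with positive semidefinite Hessian. We call $\mathbf y\in\Delta$ a *second-order point of (1)* if

- $(A\mathbf y)_i\ge2\varphi(\mathbf y)$ for all $i$, with equality when $y_i>0$;
- $\mathbf d^\top A\mathbf d\ge0$ whenever $\mathbf e^\top\mathbf d=0$ and $d_i=0$ for all $i$ with $y_i=0$.

These are the Karush–Kuhn–Tucker conditions and the weak second-order necessary condition. Since $f$ is invariant under scaling and sign changes, Theorems 5, 7 and 8 of [1] give the following.

**Proposition 1 (Quartic quotient vs. StQP [1])** *A vector $\mathbf x\neq\mathbf o$ is a global minimizer, a local minimizer, or a second-order point of (2) if and only if $T(\mathbf x)$ has the same property for (1).*

We also need a standard fact on partial minimization.

**Lemma 2 (Elimination of variables)** *Let $G(\xi,w)$ be smooth on a product of open sets. Suppose that $G(\xi,\cdot)$ has a global minimizer $w(\xi)$ which depends smoothly on $\xi$ and at which its Hessian is positive definite. Put $\hat G(\xi)=G(\xi,w(\xi))$. Then $(\xi,w(\xi))$ is a stationary point, a second-order point, a local minimizer, or a global minimizer of $G$ if and only if $\xi$ has the same property for $\hat G$.*

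**Proof.** In the coordinates $\xi$ and $\eta=w-w(\xi)$ we have $G=\hat G(\xi)+R(\xi,\eta)$, with $R\ge0$ and $R(\xi,0)=0$. This gives the claims about minimizers. The gradient of $R$ vanishes wherever $\eta=0$. At such points, therefore, the gradient of $G$ is $(\nabla\hat G,0)$, and its Hessian is block diagonal with blocks $\nabla^2\hat G$ and $\nabla^2_{\eta\eta}R\succ O$. □

All four properties are also preserved when a function is composed with a smooth scalar function having positive derivative.

## 2 A cubic quotient formulation

### 2.1 A short sum of squares

We group the products $\bar x_ix_j$ into few signed sums, in such a way that all cross terms cancel on squaring. A *signed partition of order $n$* is a list of forms $h_1,\dots,h_\rho$ on $\mathbb C^n$ with the following properties:

- each $h_k$ is a nonempty sum of terms $\pm\bar x_ix_j$ with $i\ne j$;
- each unordered pair $\{i,j\}$ occurs in exactly one term of the list;
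- for all $\mathbf x\in\mathbb C^n$,

$$\sum_{k=1}^{\rho}|h_k(\mathbf x)|^2=\sum_{i<j}|x_i|^2|x_j|^2.\tag{4}$$

The trivial partition has $\rho=\binom n2$. For $n=4$, the following four forms suffice:

$$\bar x_3x_1+\bar x_2x_4,\qquad \bar x_4x_1-\bar x_2x_3,\qquad \bar x_1x_2,\qquad \bar x_3x_4 .$$

Signed partitions resemble the consistently signed intercalate matrices used for composition formulas [13]. The ones below were suggested by the elliptic quadric in projective three-space of even order, which is an ovoid of a symplectic quadrangle [12]. The proof needs no geometry.

Let $K$ be the field with $q=2^m$ elements, $m\ge1$. Let $\chi(b)=(-1)^{\operatorname{Tr}b}$, where $\operatorname{Tr}:K\to\mathbb F_2$ is the trace. Then $\chi(b+b')=\chi(b)\chi(b')$. Fix $\delta\in K$ with $\chi(\delta)=-1$.

We index $q^2$ variables by $K^2$ and divide them into $q$ *blocks* according to the first coordinate. For $t\in K\setminus\{0\}$ and $s,c\in K$, put $a=(t,s)$ and

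$$p_{t,s,c}(b)=(tb^2,\ c+sb^2+\delta b),\qquad
h_{t,s,c}(\mathbf x)=\sum_{b\in K}\chi(sb)\ \bar x_{p_{t,s,c}(b)+a}\ x_{p_{t,s,c}(b)} .$$

Let $C\subset K$ contain one element from each pair $\{c,c+\delta\}$.

**Theorem 3 (Block identity)** *Consider the $q^2(q-1)/2$ forms $h_{t,s,c}$ with $t\ne0$, $s\in K$ and $c\in C$. Every unordered pair of indices in different blocks occurs in exactly one of their terms, no other pair occurs, and*

$$\sum_{t\neq0}\ \sum_{s\in K}\ \sum_{c\in C}|h_{t,s,c}(\mathbf x)|^2=\sum_{\{i,j\}\text{ in different blocks}}|x_i|^2|x_j|^2 .\tag{5}$$

**Proof.** First let $c$ range over all of $K$. Squaring is an additive bijection of $K$. Hence, for fixed $(t,s)$, the map $(c,b)\mapsto p_{t,s,c}(b)$ is a bijection onto $K^2$. Moreover,

$$p_{t,s,c}(b+d)=p_{t,s,c}(b)+a',\qquad\text{where } a'=(td^2,\ sd^2+\delta d).$$

Expand $|h_{t,s,c}|^2$ as a double sum over $b$ and $b+d$, and sum over $c$. This gives

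$$\sum_{c\in K}|h_{t,s,c}(\mathbf x)|^2=\sum_{d\in K}\chi(sd)\,E(a,a'),\qquad
E(a,a')=\sum_{i\in K^2}x_i\,x_{i+a+a'}\,\bar x_{i+a}\,\bar x_{i+a'} .$$

Note that $E(a,a')=E(a',a)$.

Now sum over $t\ne0$ and $s$. On the triples $(t,s,d)$ with $t\neq0$ and $d\ne0$, consider the map

$$(t,s,d)\longmapsto(t',s',d')=(td^2,\ sd^2+\delta d,\ 1/d).$$

We have $t'd'^2=t$ and $s'd'^2+\delta d'=s$. Thus the map is an involution which exchanges $a$ and $a'$. It reverses the sign of the term, since

$$\chi(s'd')=\chi(sd+\delta)=-\chi(sd).$$

So all terms with $d\ne0$ cancel. The terms with $d=0$ sum to

$$\sum_{t\ne0}\sum_s\sum_i|x_i|^2|x_{i+a}|^2,$$

which is twice the right-hand side of (5).

Finally, $p_{t,s,c+\delta}(b+1)=p_{t,s,c}(b)+a$, and therefore $h_{t,s,c+\delta}=\chi(s)\,\overline{h_{t,s,c}}$. Restricting $c$ to $C$ thus halves the sum, which proves (5).

With $c$ ranging over $K$, every ordered pair of indices in different blocks occurs exactly once. Its reverse occurs with $c+\delta$ in place of $c$. This proves the statement about pairs. □

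**Corollary 4 (Short signed partitions)** *For every $n\ge2$ there is an explicit signed partition of order $n$ with $\rho<8n^{3/2}$. If $n$ is a power of four, there is one with $\rho\le\frac12(n^{3/2}-n)+8n^{5/4}$.*

**Proof.** Let $q$ be the least power of two with $q^2\ge n$, so that $q<2\sqrt n$. Add to the forms of Theorem 3 the trivial partition of each block. This gives a signed partition of order $q^2$ with

$$\tfrac12q^2(q-1)+q\tbinom q2=q^2(q-1)<8n^{3/2}$$

forms. Set the surplus variables to zero and discard the forms that vanish.

If $n=q^2$, use instead in each block the partition of order $q$ just constructed. The total is then at most $\frac12q^2(q-1)+8q^{5/2}$. □

### 2.2 The formulation and its stationary points

Choose $\kappa>2\max_i\sum_j|a_{ij}|$. Then $B=\kappa I-A$ is positive definite. The vector $\mathbf v=B^{-1}\mathbf e$ has positive entries, because

$$\kappa\mathbf v=\mathbf e+\sum_{k\ge1}(A/\kappa)^k\mathbf e$$

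and the last sum has maximum norm below one.

Put $\beta=1/\mathbf e^\top\mathbf v$ and $\gamma=\kappa-\beta$. The Cauchy–Schwarz inequality gives

$$(\mathbf e^\top\mathbf y)^2=(\mathbf v^\top B\mathbf y)^2\le\beta^{-1}\,\mathbf y^\top B\mathbf y,$$

with equality only for multiples of $\mathbf v$. Hence we can factor

$$B-\beta\mathbf e\mathbf e^\top=L^\top L,\qquad L\in\mathbb R^{(n-1)\times n},\qquad \ker L=\mathbb R\mathbf v .$$

Take a signed partition from Corollary 4. For real $\mathbf x$, define the quadratic map

$$F(\mathbf x)=\big(L|\mathbf x|^2,\ \sqrt{2\kappa}\,h_1(\mathbf x),\dots,\sqrt{2\kappa}\,h_\rho(\mathbf x)\big)\in\mathbb R^r,\qquad r=n-1+\rho .\tag{6}$$

With $\mathbf y=|\mathbf x|^2$, identity (4) yields

$$\|F(\mathbf x)\|^2=\mathbf y^\top(B-\beta\mathbf e\mathbf e^\top)\mathbf y+\kappa\big((\mathbf e^\top\mathbf y)^2-\|\mathbf y\|^2\big)=\gamma\|\mathbf x\|^4-\mathbf y^\top A\mathbf y .\tag{7}$$

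For $\mathbf u=(\mathbf x,\mathbf z)\in\mathbb R^n\times\mathbb R^r$ let $P(\mathbf u)=\mathbf z^\top F(\mathbf x)$. This is a cubic form in $N=2n-1+\rho$ variables. Our formulation is

$$\min\Big\{g(\mathbf u)=-\frac{P(\mathbf u)}{\|\mathbf u\|^3}:\ \mathbf u\in\mathbb R^N\setminus\{\mathbf o\}\Big\}.\tag{8}$$

**Proposition 5 (Points with $\mathbf x=\mathbf o$)** *Every point $(\mathbf o,\mathbf z)$ with $\mathbf z\ne\mathbf o$ is stationary for $g$, with value zero and indefinite Hessian.*

**Proof.** Write $F_k(\mathbf x)=\mathbf x^\top H_k\mathbf x$ with $H_k$ symmetric, and put $H(\mathbf z)=\sum_kz_kH_k$. The first $n-1$ matrices are diagonal and linearly independent. The others have zero diagonal and disjoint nonempty supports. Hence $H(\mathbf z)\ne O$.

Since $L\mathbf v=\mathbf o$, we also have $\sum_iv_iH(\mathbf z)_{ii}=0$. As $\mathbf v$ is positive, a semidefinite matrix with this property has zero diagonal and so vanishes. Thus $H(\mathbf z)$ is indefinite.

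At $(\mathbf o,\mathbf z)$, both $g$ and its gradient vanish, and the $\mathbf x$-block of the Hessian is $-2H(\mathbf z)/\|\mathbf z\|^3$. □

Next observe that $F(\mathbf x)\ne\mathbf o$ for $\mathbf x\ne\mathbf o$. Indeed, if all $h_k(\mathbf x)$ vanish, then (4) shows that $\mathbf x$ has exactly one nonzero entry. Then $|\mathbf x|^2$ is not a multiple of $\mathbf v$, so $L|\mathbf x|^2\neq\mathbf o$. We may therefore define

$$\mathbf z(\mathbf x)=\frac{\|\mathbf x\|}{\sqrt2}\,\frac{F(\mathbf x)}{\|F(\mathbf x)\|},\qquad c_0=\frac2{3\sqrt3}.$$

**Proposition 6 (Points with $\mathbf x\ne\mathbf o$)** *For fixed $\mathbf x\ne\mathbf o$, the function $g(\mathbf x,\cdot)$ has exactly two stationary points, $\pm\mathbf z(\mathbf x)$. The point $\mathbf z(\mathbf x)$ is its global minimizer, and the Hessian there is positive definite. At $-\mathbf z(\mathbf x)$ the Hessian is negative definite. Moreover,*

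$$g(\mathbf x,\mathbf z(\mathbf x))=-c_0\frac{\|F(\mathbf x)\|}{\|\mathbf x\|^2}=-c_0\sqrt{\gamma-2f(\mathbf x)}.\tag{9}$$

**Proof.** Abbreviate $F=F(\mathbf x)$ and $w=\|\mathbf x\|^2+\|\mathbf z\|^2$. Then

$$\nabla_{\mathbf z}g=w^{-5/2}\big(3(F^\top\mathbf z)\mathbf z-wF\big).$$

This vanishes exactly when $\mathbf z$ is parallel to $F$ and $w=3\|\mathbf z\|^2$, that is, at $\pm\mathbf z(\mathbf x)$. At these points,

$$\nabla^2_{\mathbf z\mathbf z}g=(F^\top\mathbf z)\,w^{-5/2}\Big(3I+\frac{\mathbf z\mathbf z^\top}{\|\mathbf z\|^2}\Big).$$

The function $g(\mathbf x,\cdot)$ takes negative values and tends to zero at infinity, so it attains its minimum, necessarily at $\mathbf z(\mathbf x)$. Substitution and (7) give (9). □

### 2.3 Cubic quotient vs. StQP: relations among solutions

**Theorem 7 (Correspondence of solutions)** *For every $n\geq2$ and every symmetric $A$, Problem (8) has $N<8n^{3/2}+2n$ variables. A point $(\mathbf x,\mathbf z)$ is a global minimizer, a local minimizer, or a second-order point of (8) if and only if*

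- *$\mathbf x\ne\mathbf o$ and $\mathbf z=\mathbf z(\mathbf x)$, and*
- *$T(\mathbf x)$ has the same property for (1).*

*The objective values are related by $g(\mathbf x,\mathbf z(\mathbf x))=-c_0\sqrt{\gamma-2\varphi(T(\mathbf x))}$.*

**Proof.** The bound on $N$ comes from Corollary 4. By Propositions 5 and 6, every second-order point, and hence every minimizer, has the form $(\mathbf x,\mathbf z(\mathbf x))$ with $\mathbf x\ne\mathbf o$. Points with $\mathbf x=\mathbf o$ do not affect the minimum value, which is negative.

Apply Lemma 2 on $(\mathbb R^n\setminus\{\mathbf o\})\times\mathbb R^r$. By (9), the reduced function is $\psi\circ f$, where $\psi(s)=-c_0\sqrt{\gamma-2s}$. Since $F$ does not vanish, $\psi$ is smooth with positive derivative on the range of $f$. Proposition 1 completes the proof. □

Besides the quotient, [1] gives a polynomial formulation of degree four. In our setting the quartic term can be made independent of the data.

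**Corollary 8 (A polynomial formulation)** *Consider the coercive polynomial*

$$\Psi(\mathbf u)=\tfrac14\|\mathbf u\|^4-\tfrac13P(\mathbf u)-\tfrac12\|\mathbf u\|^2 .$$

*The map $(\mathbf x,\mathbf z)\mapsto T(\mathbf x)$ sends its global minimizers, local minimizers, and second-order points onto the corresponding points of (1).*

**Proof.** The Hessian at the origin is $-I$, so the origin is none of these points. For a unit vector $\xi$ and $t>0$, write $s=g(\xi)$. Then

$$\frac{d}{dt}\Psi(t\xi)=t(t^2+st-1).$$

The only positive root is $\tau(s)=\frac12(\sqrt{s^2+4}-s)$. It is the global minimizer on the ray, with second derivative $\tau(s)\sqrt{s^2+4}>0$. The minimum value is a smooth function of $s$ with derivative $\tau(s)^3/3>0$. Now apply Lemma 2 in polar coordinates, followed by Theorem 7. □

## 3 A lower bound for Hermitian formulations

### 3.1 Hermitian formulations

Let $H_1,\dots,H_r$ be Hermitian matrices of order $n$, which may depend on $A$ in any way. Put $F(\mathbf x)=(\mathbf x^*H_k\mathbf x)_{k\le r}$ and consider

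$$\min\Big\{-\frac{\mathbf z^\top F(\mathbf x)}{(\|\mathbf x\|^2+\|\mathbf z\|^2)^{3/2}}:\ (\mathbf x,\mathbf z)\in(\mathbb C^n\times\mathbb R^r)\setminus\{\mathbf o\}\Big\}.\tag{10}$$

We call (10) a *Hermitian formulation of length $r$* of (1) if the $\mathbf x$-parts of its global minimizers are exactly the vectors $\mathbf x\ne\mathbf o$ for which $T(\mathbf x)$ is a global minimizer of (1). Nothing is required of local minimizers or of objective values.

As in Proposition 6, minimizing over $\mathbf z$ gives $-c_0\|F(\mathbf x)\|/\|\mathbf x\|^2$. So the condition says that $F$ is not identically zero and that the maximizers of $\|F\|$ on the unit sphere are exactly the unit vectors for which $T(\mathbf x)$ solves (1).

Our construction has a Hermitian version. In (6), replace each $h_k$ by the two Hermitian forms $\operatorname{Re}h_k$ and $\operatorname{Im}h_k$. Since (4) holds on $\mathbb C^n$, so does (7). Thus every StQP has a Hermitian formulation of length

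$$r=n-1+2\rho.\tag{11}$$

Nesterov's construction (3) has a Hermitian version too, of length $2|E|$.

### 3.2 Reduction to a traceless identity

We say that Hermitian matrices $K_1,\dots,K_R$ form a *spherical system* if

$$\sum_{k=1}^R(\mathbf x^*K_k\mathbf x)^2=\|\mathbf x\|^4\qquad\text{for all }\mathbf x\in\mathbb C^n .$$

Write $K(\mathbf x)=(\mathbf x^*K_k\mathbf x)_k$. The system is *separating* if $K(\mathbf x)\ne K(\mathbf x')$ whenever $\mathbf x$ and $\mathbf x'$ are unit vectors that are linearly independent over $\mathbb C$.

**Lemma 9 (Completion)** *Suppose that (1) has a unique global minimizer $\bar{\mathbf y}$ and that all entries of $\bar{\mathbf y}$ are positive. If (1) has a Hermitian formulation of length $r$, then there is a separating spherical system with $R=r+n-1$.*

**Proof.** Scale $F$ so that the maximum of $\|F\|$ on the unit sphere is one. Then

$$D(\mathbf x)=\|\mathbf x\|^4-\|F(\mathbf x)\|^2\ge0,$$

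and the zeros of $D$ on the sphere are the vectors with $|\mathbf x|^2=\bar{\mathbf y}$.

We first show that $D$ depends only on $|\mathbf x|^2$. It is a linear combination of monomials $x_ax_b\bar x_c\bar x_d$. Substitute $x_j=\sqrt{y_j}\,e^{\mathrm i\theta_j}$ with all $y_j>0$, and expand

$$D=\sum_\nu d_\nu(\mathbf y)\,e^{\mathrm i\nu^\top\theta}.$$

For every $\theta$, the point $\bar{\mathbf y}$ minimizes $D$ over the open orthant, with value zero. Hence $d_\nu(\bar{\mathbf y})=0$ and $\nabla d_\nu(\bar{\mathbf y})=\mathbf o$ for every $\nu$. There are two kinds of nonzero frequencies.

- If $\{a,b\}\cap\{c,d\}=\emptyset$, the frequency determines the monomial. Then $d_\nu$ is a multiple of $\sqrt{y_ay_by_cy_d}$, and $d_\nu(\bar{\mathbf y})=0$ forces $d_\nu=0$.
- Otherwise $\nu$ is the difference of two coordinate vectors, say the $a$-th and the $c$-th. Then $d_\nu=\sqrt{y_ay_c}\,\ell(\mathbf y)$ with $\ell$ linear. The two conditions give $\ell(\bar{\mathbf y})=0$ and then $\nabla\ell=\mathbf o$, so again $d_\nu=0$.

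Consequently $D=\mathbf y^\top M\mathbf y$, where $\mathbf y=|\mathbf x|^2$ and $M$ is real symmetric. Since $\bar{\mathbf y}$ is an interior minimizer, $M\succeq O$ and $M\bar{\mathbf y}=\mathbf o$.

If the kernel of $M$ were larger than $\mathbb R\bar{\mathbf y}$, it would contain some $\mathbf d\ne\mathbf o$ with $\mathbf e^\top\mathbf d=0$. The points $\bar{\mathbf y}+\varepsilon\mathbf d$ would then give further zeros of $D$ on the sphere. Thus $M=L^\top L$, where $L$ has $n-1$ rows and kernel $\mathbb R\bar{\mathbf y}$. It follows that

$$K(\mathbf x)=(F(\mathbf x),L|\mathbf x|^2)$$

comes from a spherical system with $R=r+n-1$.

It remains to prove separation. We use the classical observation that fibres of quadratic maps between spheres span linear subspaces; see [13]. Let $\zeta=K(\mathbf x)$ for a unit vector $\mathbf x$. By the Cauchy–Schwarz inequality, the matrix $I-\sum_k\zeta_kK_k$ is positive semidefinite, and its kernel is

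$$W=\{\mathbf w:K(\mathbf w)=\|\mathbf w\|^2\zeta\}.$$

So $LT(\mathbf w)$ is constant on $W\setminus\{\mathbf o\}$. Since $L$ is injective on $\Delta$, the vector $T(\mathbf w)$ is constant there as well.

Choose $j$ with $x_j\ne0$. If $\dim W\ge2$, then $W$ contains a nonzero vector with $w_j=0$, a contradiction. Hence $W=\mathbb C\mathbf x$. □

The next step is a normalization by minimizing over a group orbit, in the manner of Kempf and Ness [7].

**Lemma 10 (Removing traces)** *Let $n\ge3$. If there is a separating spherical system with $R$ matrices, then there is a spherical system of at most $R$ nonzero traceless matrices $B_k$ with $\operatorname{tr}(B_jB_k)=0$ for $j\ne k$.*

**Proof.** On the real space of Hermitian matrices, define the bilinear form

$$\Omega(X,Y)=\operatorname{tr}X\operatorname{tr}Y-\sum_k\operatorname{tr}(K_kX)\operatorname{tr}(K_kY).$$

It has at most one positive and at most $R$ negative eigenvalues. For unit vectors,

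$$\Omega(\mathbf x\mathbf x^*,\mathbf w\mathbf w^*)=1-K(\mathbf x)^\top K(\mathbf w).$$

This is zero for $\mathbf w=\mathbf x$. By separation and compactness, it is at least some $\varepsilon>0$ on all orthonormal pairs.

Let $S\succ O$ have determinant one and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Its spectral decomposition and the inequality $\lambda_1\lambda_2^{n-1}\ge1$ give

$$\Omega(S,S)\ge2\varepsilon\lambda_1\lambda_2\ge2\varepsilon\lambda_1^{(n-2)/(n-1)} .$$

Since $n\ge3$, the sublevel sets of $\Omega(S,S)$ among such matrices are compact. Let $S$ be a minimizer. The Lagrange condition reads

$$\Omega(S,Y)=\sigma\operatorname{tr}(S^{-1}Y)\quad\text{for all }Y,\qquad \sigma=\Omega(S,S)/n>0 .$$

Define

$$\Omega'(X,Y)=\frac n\sigma\,\Omega(S^{1/2}XS^{1/2},S^{1/2}YS^{1/2}).$$

This form has the same inertia as $\Omega$. It satisfies $\Omega'(\mathbf x\mathbf x^*,\mathbf x\mathbf x^*)=0$ and $\Omega'(I,Y)=n\operatorname{tr}Y$.

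Thus $I$ is a positive direction of $\Omega'$, and its $\Omega'$-orthogonal complement is the space of traceless matrices. On that space $\Omega'$ must be negative semidefinite, of rank at most $R$. Diagonalizing it there with respect to the trace inner product gives

$$\Omega'(X,Y)=\operatorname{tr}X\operatorname{tr}Y-\sum_k\operatorname{tr}(B_kX)\operatorname{tr}(B_kY)$$

with at most $R$ nonzero, traceless, mutually orthogonal matrices $B_k$. Setting $X=Y=\mathbf x\mathbf x^*$ shows that they form a spherical system. □

### 3.3 The size of Hermitian formulations

The following estimate comes from the nonnegativity of a sum of squared triple products. This idea is familiar from the Krein conditions for strongly regular graphs [3].

**Lemma 11 (Traceless systems are large)** *A spherical system of $R$ nonzero, traceless, mutually orthogonal matrices $B_k$ satisfies*

$$R\ge\tfrac12(n+1)\big(\sqrt{4n+9}-3\big).$$

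**Proof.** Polarizing the defining identity in $\mathbf x$ and $\bar{\mathbf x}$ separately gives, for all $\mathbf a,\mathbf b,\mathbf c,\mathbf d\in\mathbb C^n$,

$$\sum_k\big[(\mathbf a^*B_k\mathbf b)(\mathbf c^*B_k\mathbf d)+(\mathbf a^*B_k\mathbf d)(\mathbf c^*B_k\mathbf b)\big]=(\mathbf a^*\mathbf b)(\mathbf c^*\mathbf d)+(\mathbf a^*\mathbf d)(\mathbf c^*\mathbf b).$$

The matrices $\mathbf d\mathbf c^*$ span all complex matrices. Hence, for every complex matrix $Y$,

$$\sum_k\operatorname{tr}(B_kY)B_k+\sum_kB_kYB_k=(\operatorname{tr}Y)I+Y.\tag{12}$$

Put $\mu_k=\operatorname{tr}B_k^2>0$. The choices $Y=I$ and $Y=B_l$ give

$$\sum_kB_k^2=(n+1)I,\qquad\sum_k\mu_k=n(n+1),\qquad\sum_kB_kB_lB_k=(1-\mu_l)B_l.\tag{13}$$

Multiplying (12) by $Y^*$ and taking traces, we obtain

$$0\le\sum_k|\operatorname{tr}(B_kY)|^2=|\operatorname{tr}Y|^2+\operatorname{tr}(Y^*Y)-\sum_k\operatorname{tr}(Y^*B_kYB_k).$$

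Insert $Y=B_iB_j$ and sum over $i$ and $j$. By orthogonality and (13), the first two terms on the right sum to $\sum_k\mu_k^2$ and $n(n+1)^2$. For the third, two applications of the last identity in (13) give

$$\sum_{i,j,k}\operatorname{tr}(B_jB_iB_kB_iB_jB_k)=\sum_{j,k}(1-\mu_k)\operatorname{tr}(B_jB_kB_jB_k)=\sum_k\mu_k(1-\mu_k)^2 .$$

Since $n(n+1)^2=(n+1)\sum_k\mu_k$, the inequality becomes

$$\sum_k\mu_k(\mu_k^2-3\mu_k)\le n\sum_k\mu_k .$$

Let $\bar\mu=\sum_k\mu_k^2/\sum_k\mu_k$. Jensen's inequality, with weights proportional to $\mu_k$, gives $\bar\mu^2-3\bar\mu\le n$. Hence $\bar\mu\le\frac12(3+\sqrt{4n+9})$.

On the other hand, $\bar\mu\ge\frac1R\sum_k\mu_k=n(n+1)/R$. The two bounds give the claim. □

**Theorem 12 (Optimal length of Hermitian formulations)** *Let $n\ge3$.*

*(a) If (1) has a unique global minimizer and all its entries are positive, then every Hermitian formulation has length $r\ge n^{3/2}-\frac52n$.*

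*(b) Every StQP has a Hermitian formulation of length $r<16n^{3/2}+n$. If $n$ is a power of four, it has one of length $r\le n^{3/2}+16n^{5/4}$.*

**Proof.** Lemmas 9, 10 and 11 give

$$r\ge\tfrac12(n+1)\big(\sqrt{4n+9}-3\big)-(n-1)\ge(n+1)\big(\sqrt n-\tfrac32\big)-n+1\ge n^{3/2}-\tfrac52n .$$

Part (b) follows from (11) and Corollary 4. □

The hypothesis in (a) holds whenever $A\succ O$ and $A^{-1}\mathbf e$ has positive entries, and so on a neighborhood of $A=I$. For these instances the least length is $\Theta(n^{3/2})$, and it is $(1+o(1))n^{3/2}$ along powers of four.

The proof uses (12) for the non-Hermitian matrices $B_iB_j$. The real analogue of (12) holds only for symmetric $Y$, which is why the argument does not cover real formulations.

## 4 Algorithmic aspects and the maximum clique problem

Setting up (8) takes one linear solve and one Cholesky factorization of order $n$. The signed partition does not depend on $A$. Each pair $\{i,j\}$ occurs in it once, so $P$ has fewer than $2n^2$ monomials. Hence $g$ and $\nabla g$ can be evaluated in $O(n^2)$ operations, the same order as $f$ and $\nabla f$ for dense $A$. We make no claim that (8) is faster than (2) in practice.

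Let $G$ be a graph on $n$ vertices with adjacency matrix $A_G$ and clique number $\omega$. The Motzkin–Straus theorem [10] states that $\max_{\mathbf y\in\Delta}\mathbf y^\top A_G\mathbf y=1-1/\omega$. With $A=-A_G$ and $\kappa=2n$, Theorem 7 gives

$$\max_{\|\mathbf u\|=1}P(\mathbf u)=c_0\sqrt{\gamma+1-1/\omega}.\tag{14}$$

For example, the DIMACS graph hamming10-2 used in [1] has $1024$ vertices and $518\,656$ edges. Formula (3) needs $519\,680$ variables. The first partition in the proof of Corollary 4 gives (14) with $33\,791$ variables. For sparse graphs, (3) may be the smaller of the two.

The reduction in size also has a consequence for complexity. Under the Exponential Time Hypothesis (ETH), the clique number of a graph on $n$ vertices cannot be computed in time $2^{o(n)}$ [6]. Through (3), this excludes time $2^{o(N^{1/2})}$ for maximizing a cubic form in $N$ variables on the sphere to inverse polynomial accuracy. Formula (14) raises the exponent to $2/3$.

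**Corollary 13 (Cubic forms with small coefficients)** *Consider cubic forms in $N$ variables with integer coefficients of absolute value at most $N^7$. Assuming ETH, no algorithm running in time $2^{o(N^{2/3})}$ approximates their maximum on the unit sphere within relative error $N^{-4}$.*

**Proof.** In (14), the number $\gamma$ is rational and computable in polynomial time. The quantity under the root is positive and at most $2n+1$. Hence the values of (14) for different $\omega\le n$ differ by at least a constant times $n^{-5/2}$.

The coefficients of $P$ are $O(\sqrt n)$. They can be approximated to inverse polynomial accuracy in polynomial time, by a rational triangular factorization followed by square roots.

Replace each nonzero coefficient of $n^6P$ by an integer at distance at most one. For large $n$, the new coefficients are at most $N^7$ in absolute value, since $N\ge n$. The maximum changes by at most $2n^2$ and is $O(n^{13/2})$. A relative error of $N^{-4}$ adds $O(n^{5/2})$.

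After scaling, the values for different $\omega$ are separated by at least a constant times $n^{7/2}$. So the approximation determines $\omega$ for all large $n$. As $N=O(n^{3/2})$, the running time would be $2^{o(n)}$. □
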